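\documentclass[journal, onecolumn]{IEEEtran}

\usepackage{bm}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm, mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mA}{\bm{A}}
\newcommand{\va}{\bm{a}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vO}{\bm{0}}
\newcommand{\xs}{\bm{x}^{\star}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nullspace}{null}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Phase Transition of Convex Programs with Multiple Prior Constraints: One Measurement at a Time}
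\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovery of a structured signal by convex programming passes abruptly from failure to success as Gaussian measurements are added. Zhang, Liu, and Lei showed that, for programs with several prior constraints, this happens at the statistical dimension of the prior restricted cone. The known proofs rest either on conic integral geometry or on Gordon's comparison theorem. This paper gives a short proof that needs neither. We add the measurements one at a time and follow the distance from a Gaussian vector to a growing cone. An integral in one variable shows that, until the distance vanishes, each measurement multiplies the Laplace transform of its square by a constant that does not depend on the cone. This identity and Pr\'ekopa's theorem on log-concave functions give the success bound and the failure bound together. The proof applies to all convex cones, closed or not, and yields the theorem with $2\sqrt{\log(1/\zeta)}$ in place of the constant $\sqrt{8\log(4/\zeta)}$. Two examples illustrate the identity.
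\end{abstract}

\section{Introduction} \label{sec: introduction}

\IEEEPARstart{I}{n} a linear inverse problem, a signal has to be reconstructed from linear measurements, usually fewer than its dimension. The data then leave the signal undetermined, and prior knowledge must make up the difference. Sparsity, low rank, non-negativity, and a bound on the energy are typical forms of such knowledge.

Convex programming can use several of them at once: one is encoded in the objective and the others in constraints. With random measurements, the resulting programs show a phase transition. Their probability of exact recovery climbs from nearly zero to nearly one over a short range of the number of measurements.

In \cite{DT2009, DT2010}, Donoho and Tanner located the transition for sparse and for non-negative signals by counting faces of projected polyhedra. For general convex programs, two methods are available. In \cite{ALMT2014}, Amelunxen \textit{et al.} used the conic kinematic formula to express the success probability through the intrinsic volumes of a cone, and proved that these concentrate at the \textit{statistical dimension}. In \cite{MT2014}, McCoy and Tropp shortened the concentration step by means of a general Steiner formula and the logarithmic Sobolev inequality, and in \cite{AL2017}, Amelunxen and Lotz derived the polyhedral kinematic formula combinatorially. Finer results on intrinsic volumes appear in \cite{GNP2017, FMP2025, KAB2026}. The second method starts from Gordon's comparison theorem for Gaussian processes \cite{GORDON1988}. In \cite{RV2008, CRPW2012}, it was used to prove success, and in \cite{ALMT2014, STOJNIC2013}, it was observed that duality then gives failure as well; see also \cite{TOH2014, HR2022}. In \cite{ZLL2018}, Zhang, Liu, and Lei treated programs with multiple prior constraints. Their main theorem places the transition at the statistical dimension of the \textit{prior restricted cone}, and is obtained by applying \cite[Theorem I]{ALMT2014} to that cone.

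However, both methods are short only once a substantial theorem is granted. The first needs intrinsic volumes together with the kinematic and Steiner formulas. The second, which is the simplest we know of, needs a comparison theorem for min--max values of Gaussian arrays and its extension to compact index sets. It then uses Gaussian concentration, a duality argument for the other half of the transition, and a conversion from Gaussian width to statistical dimension.

In this paper, we prove \cite[Theorem 1]{ZLL2018} directly. The work of the kinematic formula, or of Gordon's theorem, is done by an identity for a single measurement (Lemma \ref{lem: one step}), whose proof consists of the fundamental theorem of calculus, a rotation of two Gaussian vectors, and a substitution. Being an identity, it serves both halves of the transition, and it leads to the statistical dimension with no conversion. Beyond basic convexity, the only result we quote is Pr\'ekopa's theorem, which takes the place of the concentration inequality in the other two methods. Our contribution is the proof. The probability bounds themselves also follow from earlier work, as explained in Remark \ref{rem: known}.

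Section \ref{sec: formulation} describes the recovery problem, and Section \ref{sec: preliminaries} collects definitions and standard facts. Section \ref{sec: main} states the theorem and deduces it from a few lemmas. Section \ref{sec: examples} works out two examples, and Section \ref{sec: conclusion} concludes. The appendices prove the three probabilistic lemmas.

\section{Problem Formulation} \label{sec: formulation}

This section recalls the setting of \cite{ZLL2018}.

\subsection{Linear Inverse Problem}
A fixed signal $\xs \in \R^n$ is to be found from
$$
\vy = \mA \xs ,
$$
where $\mA \in \R^{m \times n}$ is known and $m \ge 1$. Throughout, the rows $\va_1, \dots, \va_m$ of $\mA$ are independent standard Gaussian vectors.

\subsection{Convex Optimization Procedure}
Let $f_0, \dots, f_k$ be proper convex functions on $\R^n$ that encode the prior knowledge. We consider the program
\begin{equation} \label{eq: program}
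	\min f_0(\vx) \quad \text{s.t.} \quad \mA \vx = \vy, \quad f_i(\vx) \le f_i(\xs), \ i = 1, \dots, k.
\end{equation}
It \textit{succeeds} when $\xs$ is its only minimizer, and \textit{fails} in every other case.

\section{Preliminaries} \label{sec: preliminaries}

Facts \ref{fact: convexity} and \ref{fact: prekopa} below are all that we take from the literature.

\subsection{Convex Cones and Polarity}
Our convex cones contain the origin but need not be closed. The \textit{polar} of a cone $K$ is $K^\circ = \{\vu : \langle \vu, \vx \rangle \le 0 \text{ for all } \vx \in K\}$. The following statements are textbook material \cite{ROCK1970, RW1998}.

\begin{fact} \label{fact: convexity}
Let $K \subseteq \R^n$ be a convex cone.
\begin{enumerate}
	\item We have $K^{\circ\circ} = \overline{K}$, and the boundary of $\overline{K}$ has Lebesgue measure zero.
	\item Every $\vx$ is the sum of its metric projections $\Pi_{\overline{K}}(\vx)$ and $\Pi_{K^\circ}(\vx)$. These are orthogonal to each other and positively homogeneous in $\vx$. In particular, $\|\vx\|_2^2 = \dist^2(\vx, K) + \dist^2(\vx, K^\circ)$.
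	\item The function $\dist(\cdot, K)$ is convex, and $\frac12 \dist^2(\cdot, K)$ has the continuous gradient $\Pi_{K^\circ}$.
\end{enumerate}
\end{fact}

\subsection{Statistical Dimension of Convex Cones}
For a standard Gaussian vector $\vg$ in $\R^n$, the \textit{statistical dimension} of a convex cone $K$ is
$$
\delta(K) = \E \Big( \sup_{\vx \in K, \, \|\vx\|_2 \le 1} \langle \vg, \vx \rangle \Big)^2 = \E \dist^2(\vg, K^\circ).
$$
The two forms agree because, by Fact \ref{fact: convexity}, the supremum and the distance both equal $\|\Pi_{\overline{K}}(\vg)\|_2$. In particular, $0 \le \delta(K) \le n$.

\subsection{Log-Concave Functions}

\begin{fact}[Pr\'ekopa \cite{PREKOPA1973}] \label{fact: prekopa}
Let $F : (0, \infty) \times \R^n \to \R$ be convex, and suppose that $\int_{\R^n} e^{-F(\sigma, \vx)} \, \mathrm{d}\vx$ is finite for every $\sigma > 0$. Then the logarithm of this integral is a concave function of $\sigma$.
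\end{fact}

\subsection{Prior Restricted Cone and Absorption Time}

\begin{definition}[Prior restricted set and cone \cite{ZLL2018}]
The prior restricted set and the prior restricted cone of problem \eqref{eq: program} are
$$
\cS = \{ \vd \in \R^n : f_i(\xs + \vd) \le f_i(\xs), \ 0 \le i \le k \} \quad \text{and} \quad \cC = \bigcup_{t > 0} t \cS .
$$
\end{definition}

Since $\cS$ is convex and contains the origin, $\cC$ is a convex cone. We will study it through the following random integer.

\begin{definition}[Absorption time] \label{def: absorption}
Let $K \subseteq \R^n$ be a convex cone. Extend the rows of $\mA$ to a family $\vg, \va_1, \va_2, \dots$ of independent standard Gaussian vectors, and for $j \ge 0$ put
$$
D_j = K^\circ + \spn\{\va_1, \dots, \va_j\}, \qquad h_j = \dist(\vg, D_j).
$$
The absorption time of $K$ is $V = \min\{ j \ge 0 : h_j = 0 \}$.
\end{definition}

The cones $D_j$ increase, so $V > j$ if and only if $h_j > 0$. Almost surely $D_n = \R^n$, and hence $V \le n$. Note also that $\E h_0^2 = \delta(K)$.

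\subsection{Notations}
We write $\overline{K}$ for the closure of $K$, $\va^\perp$ for the set of vectors orthogonal to $\va$, and $t_+$ for $\max\{t, 0\}$. The symbol $\E[X; B]$ means the expectation of $X$ times the indicator of the event $B$.

\section{Main Results} \label{sec: main}

Subsection \ref{subsec: transition} states the phase transition and reduces it to a proposition on cones. Subsection \ref{subsec: absorption} proves that proposition by means of the absorption time.

\subsection{Phase Transition of Convex Programs with Multiple Prior Constraints} \label{subsec: transition}

The starting point is the usual geometric description of success \cite{RV2008, CRPW2012, ZLL2018}.

\begin{lemma}[Optimality condition] \label{lem: optimality}
Success of problem \eqref{eq: program} is equivalent to $\cC \cap \nullspace(\mA) = \{\vO\}$.
\end{lemma}

\begin{proof}
The point $\xs + \vd$ is feasible and costs no more than $\xs$ exactly when $\vd \in \cS \cap \nullspace(\mA)$. Success therefore means $\cS \cap \nullspace(\mA) = \{\vO\}$. As $\nullspace(\mA)$ is invariant under scaling, $\cS$ may be replaced by $\cC$.
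\end{proof}

The difficulty lies in estimating the probability of this event.

\begin{proposition}[Probability of intersection] \label{prop: intersection}
Let $K \subseteq \R^n$ be a convex cone. Put $\delta = \delta(K)$ and
$$
\varepsilon = \exp\Big( - \frac{(m - \delta)^2}{4 \max\{m, \delta\}} \Big).
$$
The probability that $K \cap \nullspace(\mA) = \{\vO\}$ is at most $\varepsilon$ if $m \le \delta$, and at least $1 - \varepsilon$ if $m \ge \delta$.
\end{proposition}

\begin{proof}
The proof is given in Subsection \ref{subsec: absorption}.
\end{proof}

\begin{theorem}[Phase transition] \label{th: main}
Let $\cC$ be the prior restricted cone of problem \eqref{eq: program}, let $0 < \zeta < 1$, and put $b_\zeta = 2\sqrt{\log(1/\zeta)}$. Then
\begin{align*}
	m \le \delta(\cC) - b_\zeta \sqrt{n} \quad &\Longrightarrow \quad \text{\eqref{eq: program} fails with probability at least } 1 - \zeta, \\
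	m \ge \delta(\cC) + b_\zeta \sqrt{n} \quad &\Longrightarrow \quad \text{\eqref{eq: program} succeeds with probability at least } 1 - \zeta.
\end{align*}
\end{theorem}

\begin{proof}
If $m > n$, only the second case can occur, and $\nullspace(\mA) = \{\vO\}$ almost surely. If $m \le n$, apply Lemma \ref{lem: optimality} and Proposition \ref{prop: intersection} with $K = \cC$. In both cases $(m - \delta)^2 \ge b_\zeta^2 n$ and $\max\{m, \delta\} \le n$, so $\varepsilon \le e^{-b_\zeta^2/4} = \zeta$.
\end{proof}

\begin{remark}
Theorem 1 of \cite{ZLL2018} is the same statement with the larger constant $a_\zeta = \sqrt{8\log(4/\zeta)}$, and it is vacuous for $\zeta \ge 1$. It is therefore contained in Theorem \ref{th: main}. The recipes of \cite{ZLL2018} for estimating $\delta(\cC)$ concern a separate question, which we do not revisit.
\end{remark}

\subsection{Distribution of the Absorption Time} \label{subsec: absorption}

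Fix a convex cone $K$, and keep the notation of Definition \ref{def: absorption}. We first show that, in distribution, $V$ is within one of the number of measurements needed.

\begin{lemma}[Success and absorption] \label{lem: sandwich}
For every $m \ge 1$,
$$
\Prob\{V < m\} \le \Prob\big\{ K \cap \nullspace(\mA) = \{\vO\} \big\} \le \Prob\{V \le m\}.
$$
\end{lemma}

\begin{proof}
The proof is in Appendix \ref{app: sandwich}.
\end{proof}

Passing from $D_j$ to $D_{j+1}$ adds one random line. The central lemma computes the effect of this step exactly.

\begin{lemma}[One measurement] \label{lem: one step}
Let $D \subseteq \R^n$ be a convex cone, and let $\vg, \va$ be independent standard Gaussian vectors. Put $h = \dist(\vg, D)$ and $\tilde{h} = \dist(\vg, D + \R\va)$. Then for every $\lambda > -1$,
$$
\E\big[ e^{-\lambda \tilde{h}^2/2} ; \, h > 0 \big] = \sqrt{1 + \lambda} \; \E\big[ e^{-\lambda h^2/2} ; \, h > 0 \big].
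$$
\end{lemma}

\begin{proof}
The proof is in Appendix \ref{app: one step}.
\end{proof}

When $D$ is a proper subspace, the lemma says that the chi-square variable $h^2$ loses one degree of freedom. The point is that the same factor appears for every convex cone. Applying the lemma until the distance vanishes gives the generating function of $V$.

\begin{lemma}[Generating function] \label{lem: generating}
For every $\sigma > 0$,
\begin{equation} \label{eq: generating}
	\E \, \sigma^{V/2} = \E \exp\Big( \frac{\sigma - 1}{2\sigma} \, h_0^2 \Big) \le \exp\Big( \frac{\sigma - 1}{2} \, \delta(K) \Big).
\end{equation}
\end{lemma}

\begin{proof}
The proof is in Appendix \ref{app: generating}.
\end{proof}

Both halves of the transition now come from one application of Markov's inequality.

\begin{proof}[Proof of Proposition \ref{prop: intersection}]
By Lemma \ref{lem: sandwich}, it suffices to show that $\Prob\{V \le m\} \le \varepsilon$ when $m \le \delta$, and that $\Prob\{V \ge m\} \le \varepsilon$ when $m \ge \delta$. If $\delta = 0$, then $V = 0$ almost surely and the claim holds. Otherwise take $\sigma = m/\delta$. In either case $\sigma^{(V - m)/2} \ge 1$ on the event in question. By Lemma \ref{lem: generating}, its probability is at most
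$$
\E \, \sigma^{(V - m)/2} \le \exp\Big( -\frac12 \Big[ m \log\frac{m}{\delta} - m + \delta \Big] \Big) = \exp\Big( -\frac12 \int_\delta^m \frac{m - u}{u} \, \mathrm{d}u \Big) \le \varepsilon ,
$$
where the last step replaces the denominator $u$ by $\max\{m, \delta\}$.
\end{proof}

\begin{remark}[Relation to known results] \label{rem: known}
Comparing the identity in \eqref{eq: generating} with \cite[Proposition 4.6]{MT2014} shows that $\Prob\{V = j\}$ is the $j$th conic intrinsic volume of $\overline{K}$. In that language, the inequality in \eqref{eq: generating} is due to McCoy and Tropp \cite[Theorem 4.8]{MT2014}, and Lemma \ref{lem: sandwich} is the Crofton formula combined with the interlacing inequality \cite[Proposition 5.9]{ALMT2014}; see also \cite[Section 1.4]{GNP2017}. Thus Proposition \ref{prop: intersection} can be read off from those papers, and the plan of concentrating an integer random variable is theirs. They define the variable through the faces of polyhedral cones and a limit, so one geometric formula is needed to connect it with $\mA$ and another to connect it with $h_0$. Defining it as an absorption time makes the first connection a matter of polarity, and Lemma \ref{lem: one step} supplies the second. We have not found this derivation in the literature.
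\end{remark}

\begin{remark}[Origin of the techniques]
The proof of Lemma \ref{lem: one step} combines three old devices. The variation of a random function is averaged pointwise, as in Rice's formula \cite{RICE1945}. A Gaussian pair is rotated, as in the Maurey--Pisier argument \cite{PISIER1986}. A universal constant is found from one example, as is customary in integral geometry. As for Lemma \ref{lem: generating}, deriving deviation bounds from inequalities of Pr\'ekopa's type goes back to Maurey \cite{MAUREY1991}. Log-concavity in a scale parameter is used for this purpose in \cite{FMW2016}, and the Pr\'ekopa--Leindler inequality is applied to a Euclidean analogue of our integral, the Wills functional, in \cite{AHY2019}.
\end{remark}

\section{Examples and Applications} \label{sec: examples}

The identity in \eqref{eq: generating} determines the law of $V$. We compute it for the two constraints studied in \cite{ZLL2018}, taking $f_0 = 0$ so that the constraint is the only prior knowledge. We use that $\E \exp\big( \frac{\sigma - 1}{2\sigma} \xi^2 \big) = \sqrt{\sigma}$ for a standard normal variable $\xi$.

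\subsection{Linear Inverse Problem with an $\ell_2$ Norm Constraint}
Let $\xs \ne \vO$, and impose $\|\vx\|_2 \le \|\xs\|_2$. Then $\cC = \{\vd : \langle \vd, \xs \rangle < 0\} \cup \{\vO\}$, which shows why cones that are not closed must be allowed. The polar is a ray, and \eqref{eq: generating} gives
$$
\E \, \sigma^{V/2} = \sigma^{(n-1)/2} \cdot \frac{1 + \sqrt{\sigma}}{2}.
$$
So $V$ equals $n - 1$ or $n$ with equal probability. By Lemma \ref{lem: sandwich}, this constraint alone almost surely fails to give recovery when $m \le n - 2$.

\subsection{Linear Inverse Problem with a Non-negativity Constraint}
Let the first $s$ entries of $\xs$ be positive and the others zero, and impose $\vx \ge \vO$. Then $\cC = \R^s \times \R_+^{n-s}$ and $h_0^2 = \sum_{i \le s} g_i^2 + \sum_{i > s} (g_i)_+^2$. Therefore
$$
\E \, \sigma^{V/2} = \sigma^{s/2} \Big( \frac{1 + \sqrt{\sigma}}{2} \Big)^{n-s},
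$$
so $V - s$ is binomial with parameters $n - s$ and $1/2$. Lemma \ref{lem: sandwich} places the success probability between two consecutive values of the distribution function of $V$. The transition is at $m = (n + s)/2$, in agreement with \cite{DT2010}.

\section{Conclusion} \label{sec: conclusion}

We proved the phase transition of convex programs with multiple prior constraints by following one distance as the measurements arrive. A calculus identity describes each step, iteration gives the generating function of the absorption time, and log-concavity bounds that function through a tangent line. This yields both halves of the theorem of Zhang, Liu, and Lei, with a smaller constant, without integral geometry or Gaussian comparison.

\appendices

\section{Proof of Lemma \ref{lem: sandwich}} \label{app: sandwich}

Put $K_j = K \cap \va_1^\perp \cap \dots \cap \va_j^\perp$, so that $K_m = K \cap \nullspace(\mA)$. By Fact \ref{fact: convexity} and independence, almost surely neither of $\pm\va_{j+1}$ lies on the boundary of $\overline{D_j}$, for any $j$. On this event we show by induction that
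\begin{equation} \label{eq: polarity}
	D_j^\circ = \overline{K_j}, \quad \text{or equivalently} \quad \overline{D_j} = K_j^\circ .
\end{equation}
The case $j = 0$ is Fact \ref{fact: convexity}. Assume \eqref{eq: polarity} for $j$, and write $\va = \va_{j+1}$. Then $D_{j+1}^\circ = \overline{K_j} \cap \va^\perp \supseteq \overline{K_{j+1}}$. For the reverse inclusion there are two cases.
\begin{enumerate}
	\item One of $\pm\va$ is interior to $K_j^\circ$. A small multiple of any $\vx$ can be added to it without leaving $K_j^\circ$, so its inner product with every non-zero $\vx \in \overline{K_j}$ is negative. Hence $\overline{K_j} \cap \va^\perp = \{\vO\} = K_{j+1}$.
	\item Neither of $\pm\va$ belongs to $K_j^\circ$. Then there are $\vz_+, \vz_- \in K_j$ with $\langle \va, \vz_\pm \rangle = \pm 1$. Let $\vx \in \overline{K_j} \cap \va^\perp$ be the limit of points $\vx_l \in K_j$. Adding $|\langle \va, \vx_l \rangle|$ times the appropriate one of $\vz_\pm$ moves $\vx_l$ into $K_{j+1}$, and this correction tends to zero. Hence $\vx \in \overline{K_{j+1}}$.
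\end{enumerate}

By \eqref{eq: polarity}, the events $K_m = \{\vO\}$ and $\overline{D_m} = \R^n$ agree up to a null set. The latter implies $V \le m$, which gives the upper bound. For the lower bound, $\vg$ and $\va_m$ have the same law and both are independent of $D_{m-1}$, so
$$
\Prob\{V < m\} = \Prob\{\vg \in \overline{D_{m-1}}\} = \Prob\{\va_m \in \overline{D_{m-1}}\}.
$$
On the last event, case 1 almost surely occurs at $j = m - 1$, and then $K_m = \{\vO\}$. \hfill $\square$

\section{Proof of Lemma \ref{lem: one step}} \label{app: one step}

Both expectations are finite, because $\tilde{h} \le h \le \|\vg\|_2$ and $\lambda > -1$. The difference $\Delta = e^{-\lambda \tilde{h}^2/2} - e^{-\lambda h^2/2}$ vanishes when $h = 0$, so we must show that
\begin{equation} \label{eq: goal}
	\E \Delta = \big( \sqrt{1 + \lambda} - 1 \big) \, \E\big[ e^{-\lambda h^2/2} ; \, h > 0 \big].
\end{equation}

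\textit{Descent along the line.} The function $\psi(t) = \frac12 \dist^2(\vg + t\va, D)$ is convex and continuously differentiable, with $\psi(0) = h^2/2$ and $\inf_{\R} \psi = \tilde{h}^2/2$. On $[0, \infty)$, its derivative is negative exactly on an initial interval, possibly empty or unbounded. The fundamental theorem of calculus on that interval gives
$$
e^{-\lambda \inf_{t \ge 0} \psi(t)} - e^{-\lambda \psi(0)} = \lambda \int_0^\infty \big( -\psi'(t) \big)_+ \, e^{-\lambda \psi(t)} \, \mathrm{d}t .
$$
The corresponding difference for $t \le 0$ has the same law, since $\va$ is symmetric. By convexity, the infimum over one half-line is $\psi(0)$ and the infimum over the other is $\inf_{\R} \psi$. The two differences therefore add up to $\Delta$, and Tonelli's theorem yields
\begin{equation} \label{eq: descent}
	\E \Delta = 2\lambda \int_0^\infty \E\Big[ \big( -\psi'(t) \big)_+ \, e^{-\lambda \psi(t)} \Big] \, \mathrm{d}t .
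\end{equation}

\textit{Rotation.} Fix $t$, and put $r = \sqrt{1 + t^2}$. The vectors $\vu = (\vg + t\va)/r$ and $\vw = (t\vg - \va)/r$ are independent and standard Gaussian, and $r\va = t\vu - \vw$. Let $\vp = \Pi_{D^\circ}(\vu)$. By Fact \ref{fact: convexity}, we have $\|\vp\|_2 = \dist(\vu, D)$ and $\langle \vp, \vu \rangle = \|\vp\|_2^2$, and
$$
\psi(t) = \tfrac12 r^2 \|\vp\|_2^2, \qquad -\psi'(t) = -\langle r\vp, \va \rangle = \langle \vp, \vw \rangle - t \|\vp\|_2^2 .
$$
Given $\vu$, the variable $\langle \vp, \vw \rangle$ is centered normal with variance $\|\vp\|_2^2$. So, for a standard normal $\xi$ independent of $h$,
$$
\big( \psi(t), \, -\psi'(t) \big) \quad \text{has the law of} \quad \big( \tfrac12 (1 + t^2) h^2, \ h(\xi - th) \big).
$$

\textit{Substitution.} Insert this into \eqref{eq: descent} and use Tonelli's theorem again. The integrand vanishes when $h = 0$, and for $h > 0$ we substitute $v = th$:
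\begin{align*}
	\E \Delta &= 2\lambda \, \E\Big[ e^{-\lambda h^2/2} \int_0^\infty (\xi - th)_+ \, e^{-\lambda (th)^2/2} \, h \, \mathrm{d}t \Big] \\
	&= c_\lambda \, \E\big[ e^{-\lambda h^2/2} ; \, h > 0 \big],
	\qquad \text{where} \quad c_\lambda = 2\lambda \, \E \int_0^\infty (\xi - v)_+ \, e^{-\lambda v^2/2} \, \mathrm{d}v .
\end{align*}
The constant $c_\lambda$ depends neither on $D$ nor on $n$. To find it, take $n = 1$ and $D = \{0\}$. Then $h = |g|$ and $\tilde{h} = 0$ almost surely, so the last display reads $1 - (1 + \lambda)^{-1/2} = c_\lambda (1 + \lambda)^{-1/2}$. Hence $c_\lambda = \sqrt{1 + \lambda} - 1$, which proves \eqref{eq: goal}. \hfill $\square$

\section{Proof of Lemma \ref{lem: generating}} \label{app: generating}

\textit{The identity.} Put $\lambda = 1/\sigma - 1 > -1$ and $X_j = e^{-\lambda h_j^2/2}$. Conditioning on $\va_1, \dots, \va_j$ and applying Lemma \ref{lem: one step} to $D_j$, we get
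\begin{equation} \label{eq: recursion}
	\sqrt{\sigma} \, \E[ X_{j+1} ; \, V > j ] = \E[ X_j ; \, V > j ].
\end{equation}
Let $M_j = \sigma^{\min\{V, j\}/2} X_j$. The increment $M_{j+1} - M_j$ is zero when $V \le j$, and is $\sigma^{j/2} (\sqrt{\sigma} X_{j+1} - X_j)$ when $V > j$. By \eqref{eq: recursion} it has mean zero, so $\E M_n = \E M_0$. This is the identity in \eqref{eq: generating}, because $M_0 = X_0$ and $M_n = \sigma^{V/2}$ almost surely.

\textit{The inequality.} Denote the middle term of \eqref{eq: generating} by $Z(\sigma)$. Writing out the Gaussian density and splitting $\|\vx\|_2^2$ as in Fact \ref{fact: convexity}, we obtain
$$
Z(\sigma) = (2\pi)^{-n/2} \int_{\R^n} \exp\Big( - \frac{\dist^2(\vx, K^\circ)}{2\sigma} - \frac{\dist^2(\vx, K)}{2} \Big) \, \mathrm{d}\vx .
$$
The function $(u, \sigma) \mapsto u^2/\sigma$ is convex on $[0, \infty) \times (0, \infty)$ and non-decreasing in $u$, and both distances are convex in $\vx$. The exponent is therefore jointly concave in $(\sigma, \vx)$, and $\log Z$ is concave by Fact \ref{fact: prekopa}. We have $Z(1) = 1$ and $Z'(1) = \frac12 \E h_0^2 = \frac12 \delta(K)$, where the bound $h_0 \le \|\vg\|_2$ justifies differentiating under the expectation. A concave function lies below its tangent, so $\log Z(\sigma) \le \frac12 (\sigma - 1) \delta(K)$. \hfill $\square$

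\begin{thebibliography}{99}

\bibitem{DT2009}
D.~L. Donoho and J.~Tanner, ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.

\bibitem{DT2010}
D.~L. Donoho and J.~Tanner, ``Counting the faces of randomly-projected hypercubes and orthants, with applications,'' \emph{Discrete Comput. Geom.}, vol.~43, 2010.

\bibitem{ALMT2014}
D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol.~3, 2014.

\bibitem{MT2014}
M.~B. McCoy and J.~A. Tropp, ``From Steiner formulas for cones to concentration of intrinsic volumes,'' \emph{Discrete Comput. Geom.}, vol.~51, 2014.

\bibitem{AL2017}
D.~Amelunxen and M.~Lotz, ``Intrinsic volumes of polyhedral cones: A combinatorial perspective,'' \emph{Discrete Comput. Geom.}, vol.~58, 2017.

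\bibitem{GNP2017}
L.~Goldstein, I.~Nourdin, and G.~Peccati, ``Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula,'' \emph{Ann. Appl. Probab.}, vol.~27, 2017.

\bibitem{FMP2025}
M.~Fern\'andez-Unzueta, J.~Melbourne, and G.~Palafox-Castillo, ``On convex functions of Gaussian variables,'' arXiv:2510.06676, 2025.

\bibitem{KAB2026}
Z.~Kabluchko, ``Extremal properties of circular cones,'' arXiv:2612.27645, 2026.

\bibitem{GORDON1988}
Y.~Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1317. Springer, 1988.

\bibitem{RV2008}
M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.

\bibitem{CRPW2012}
V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol.~12, 2012.

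\bibitem{STOJNIC2013}
M.~Stojnic, ``Meshes that trap random subspaces,'' arXiv:1304.0003, 2013.

\bibitem{TOH2014}
C.~Thrampoulidis, S.~Oymak, and B.~Hassibi, ``The Gaussian min-max theorem in the presence of convexity,'' arXiv:1408.4837, 2014.

\bibitem{HR2022}
Q.~Han and H.~Ren, ``Gaussian random projections of convex cones: Approximate kinematic formulae and applications,'' arXiv:2212.05545, 2022.

\bibitem{ZLL2018}
H.~Zhang, Y.~Liu, and H.~Lei, ``Phase transition of convex programs for linear inverse problems with multiple prior constraints,'' arXiv:1801.00965, 2018.

\bibitem{ROCK1970}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.

\bibitem{RW1998}
R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{PREKOPA1973}
A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.

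\bibitem{RICE1945}
S.~O. Rice, ``Mathematical analysis of random noise,'' \emph{Bell Syst. Tech. J.}, vol.~24, 1945.

\bibitem{PISIER1986}
G.~Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math., vol.~1206. Springer, 1986.

\bibitem{MAUREY1991}
B.~Maurey, ``Some deviation inequalities,'' \emph{Geom. Funct. Anal.}, vol.~1, 1991.

\bibitem{FMW2016}
M.~Fradelizi, M.~Madiman, and L.~Wang, ``Optimal concentration of information content for log-concave densities,'' in \emph{High Dimensional Probability VII}. Birkh\"auser, 2016.

\bibitem{AHY2019}
D.~Alonso-Guti\'errez, M.~A. Hern\'andez Cifre, and J.~Yepes Nicol\'as, ``Further inequalities for the (generalized) Wills functional,'' arXiv:1912.07993, 2019.

\end{thebibliography}

\end{document}
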